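# Relative Entropy Gives the Pricing Kernel Exactly One Derivative under Bounded or 3/2 Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract** Pricing kernels are often estimated by penalizing the Kullback-Leibler divergence between the risk-neutral and the physical density. A bound on this divergence gives no smoothness and no uniform rate of convergence. We show that the same bound, imposed on a martingale measure for the whole price path, gives exactly one square integrable derivative. This holds in the 3/2 stochastic volatility model, and in models with bounded coefficients whose variance stays away from zero and infinity. The main tool is a model-free inequality for the Fisher information of the log-price, valid whenever the log-variance and the leverage are Itô processes. In the 3/2 model, the least path entropy that produces a given positive kernel equals, up to constants, the static divergence plus the mean squared implied risk aversion. The upper constant depends on a lower bound for the at-the-money price. In both model classes, with the physical model known, the entropy bound alone makes the kernel estimable from $m$ noisy call prices on a fixed strike range at the minimax rate $m^{-1/7}$.

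**Key words:** Pricing Kernel; Kullback-Leibler Divergence; Fisher Information; Stochastic Volatility; Martingale Schrödinger Bridge; Minimax Rate

**JEL classification:** C14, G12, G13

## 1 Introduction

The pricing kernel (PK) is the ratio $w=q/p$ of the risk-neutral to the physical density of a return, and its logarithmic slope measures the risk aversion implied by option prices. Since Aït-Sahalia and Lo (2000) and Jackwerth (2000), estimates of $w$ have shown humps that a risk-averse representative investor cannot produce. Golubev et al. (2014) and Beare and Schmidt (2016) test for such humps, and Christoffersen et al. (2013) relate the shape of $w$ to the price of variance risk. Recovering $w$ means differentiating noisy prices twice, so some restriction is needed. Belomestny et al. (2014) use two: a penalty $\mathrm{KL}(q\|p)$, and a roughness penalty $\int|q'|^2$ that determines their smoothing kernel. Their error bound concerns the fitted prices. It leaves open whether controlling the divergence says anything about the kernel itself.

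A parallel literature minimizes the divergence over the laws of whole paths. Carmona and Xu (1997) calibrate a stochastic volatility model in this way. Henry-Labordère (2019) prescribes the entire smile and calls the minimizer a martingale Schrödinger bridge. In a two-period model, Nutz et al. (2023) identify the minimal divergence with the gain of an exponential utility investor who trades the stock and the options, so that a bound on it excludes good deals. These last two papers assume that the minimum is finite.

We show that the two penalties of Belomestny et al. (2014) are two parts of this one path-space quantity. The results are as follows.

1. If the log-variance and the leverage of a martingale price are Itô processes, the Fisher information of the log-price is bounded by an explicit integral of their characteristics (Theorem 3.1). No Markov property or differentiability of the drift is needed. In bounded models and in the 3/2 model, defined in Section 2, an entropy bound therefore forces $w$ to be locally in the Sobolev space $H^1$.
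2. In the 3/2 model, the least entropy that produces a positive kernel is comparable to $\mathrm{KL}(q\|p)+\int (w'/w)^2q$, up to an additive constant and with an upper constant depending on the at-the-money price (Theorem 3.2). Humps of any smooth shape are possible at finite entropy, and jumps are not.
3. In every smooth, nondegenerate one-factor martingale model, all uniformly small, compactly supported $H^1$ perturbations of the density that preserve mass and forward price are attained at finite entropy (Theorem 3.3). Thus no more than one derivative can be gained.
4. In bounded and 3/2 models, with the physical law known, least squares with the path entropy as its only penalty attains the minimax rate $m^{-1/7}$ over entropy balls. Over static Kullback-Leibler balls no estimator is uniformly consistent (Theorem 5.1).

The closest regularity results that we know are weaker at the point that matters here. Föllmer (1986) obtains finite Fisher information from finite entropy, but only at almost every time, whereas a PK lives at one fixed maturity. The coefficient-freezing method of Fournier and Printems (2010), developed by Debussche and Romito (2014) and Romito (2018), works at a fixed time. For Hölder diffusion coefficients it gives Besov smoothness of order below one in $L^1$. We also freeze coefficients, but we understate the remaining variance on purpose, which lets us use the dissipation of Fisher information by the heat equation (McKean, 1966). For Theorem 3.2 we use the reduction of the 3/2 model to two state variables found by Carr and Sun (2007), and the description of control problems by occupation measures, as in Cho and Stockbridge (2002).

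Section 2 sets up the problem. Section 3 states and proves the main results, with the lemmas collected in Section 4. Section 5 treats estimation, and Section 6 concludes.

## 2 Problem formulation

The maturity is one, the interest rate is zero, $S_0=1$ and $X=\log S$. Let $P$ be the law of a planar Brownian motion $\mathbf W$, and let $W,B$ be standard Brownian motions formed from it with correlation $\rho\in(-1,1)$. The physical model is

$$
dS_t/S_t=\mu(v_t)\,dt+\sqrt{v_t}\,dW_t,\qquad dv_t=\beta(v_t)\,dt+\varsigma(v_t)\,dB_t. \tag{2.1}
$$

The coefficients are smooth on an open interval $V\subset(0,\infty)$, with $\varsigma>0$. The variance starts at a fixed $v_0\in V$ and never leaves $V$. We single out two cases.

**(A1)** *Bounded models.* The interval $V$ is bounded away from $0$ and $\infty$, and $\mu,\beta,\varsigma,\varsigma',\varsigma''$ are bounded. A shifted logistic function of an Ornstein-Uhlenbeck process is an example of such a variance.

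**(A2)** *The 3/2 model* (Heston, 1997). Here $V=(0,\infty)$, $\mu(v)=\mu_0+\mu_1v$, $\beta(v)=\kappa v(\bar v-v)$ and $\varsigma(v)=\xi v^{3/2}$, with $\kappa,\bar v,\xi>0$.

Let $p$ be the density of $X_1$ under $P$. A probability density $q$ is *admissible* if $\int e^xq=1$. Its PK is $w=q/p$, its relative risk aversion is $\gamma=-w'/w$, and its call prices are $(Aq)(k)=\int(e^x-k)_+q(x)\,dx$. We study

$$
\mathcal H(q)\overset{\rm def}{=}\inf\{\mathrm{KL}(Q\|P):\ S\text{ is a }Q\text{-martingale and }X_1\text{ has density }q\text{ under }Q\}. \tag{2.2}
$$

This functional is convex, and $\mathcal H(q)\ge \mathrm{KL}(q\|p)$. It will be compared with

$$
\mathcal E(q)\overset{\rm def}{=}\mathrm{KL}(q\|p)+\int\gamma^2q .
$$

The last term means $4\int\{(\sqrt w)'\}^2p$, and is infinite unless $\sqrt w$ is locally absolutely continuous.

The Fisher information of a finite measure $k$ on $\mathbb R$ is

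$$
I(k)=\sup_{\phi\in C_c^\infty}\int(2\phi'-\phi^2)\,dk. \tag{2.3}
$$

It is finite exactly when $k$ has a density whose square root is in $H^1$, and it then equals $\int k'^2/k$. It is subadditive and weakly lower semicontinuous, and it decreases under convolution with a probability measure. A probability density satisfies $\|q\|_\infty\le I(q)^{1/2}$, and hence

$$
\|q\|_{H^1}\le C\{1+I(q)\}^{3/4}. \tag{2.4}
$$

We write $\varphi_r$ for the $\mathrm N(0,r)$ density and $D=\frac12(\partial_x^2+\partial_x)$. Constants may depend on the model unless they are called absolute.

### 2.1 Entropy and drift

We use two standard facts (Föllmer, 1986; Léonard, 2012; Lehec, 2013).

**(G1)** If $\mathrm{KL}(Q\|P)<\infty$, then under $Q$ the process $\mathbf W$ is a Brownian motion plus $\int\lambda_t\,dt$, where $\mathrm E_Q\int_0^1|\lambda_t|^2dt=2\,\mathrm{KL}(Q\|P)$.

**(G2)** On any filtered space, the law $Q$ of a Brownian motion plus an adapted drift $\int\lambda_t\,dt$ satisfies $\mathrm{KL}(Q\|P)\le\frac12\mathrm E\int_0^1|\lambda_t|^2dt$.

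## 3 Main results

The first theorem does not assume (2.1). An Itô process is a continuous semimartingale whose drift and quadratic variation are absolutely continuous.

**Theorem 3.1.** *Let $dX_t=-\frac12v_t\,dt+\sqrt{v_t}\,dW_t$ on any filtered space, with $X_0=0$, $v>0$ and $v_0$ deterministic. Suppose that $z=\log v$ is an Itô process with $d\langle z,W\rangle_t=b_t\,dt$, and that $\zeta=\operatorname{arsinh}b$ is also an Itô process. Let $\alpha$ and $\Sigma$ be the drift and covariance rate of $(z,\zeta)$, and put $\Lambda=1+v+|\alpha|+\operatorname{tr}\Sigma$. Then the law $q$ of $X_1$ satisfies*

$$
I(q)\le C\left(\frac1{v_0}+\mathrm E\int_0^1\frac{\Lambda_t^2}{v_t}\,dt\right) \tag{3.1}
$$

*with an absolute constant $C$.*

PROOF. Assume that the right side is finite. We follow a predictive density of $X_1$ whose variance is too small. Its expectation solves a forward heat equation with a source, to which Lemma 4.1 applies.

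**i A predictive density**

Let $\omega(\theta)=c_n\theta^2(1-\theta)_+^n$, where $n$ is a large absolute constant and $\int_0^1\omega(\theta)\,d\theta/\theta=1$. Fix $a>0$. For $v>a$ put

$$
\tau=1-t,\quad \theta=a/v,\quad \ell^2=(v-a)\tau,\quad u=(y-x)/\ell,\quad K^0=\omega(\theta)\varphi_{\ell^2}(y-x),
$$

and put $K^0=0$ for $v\le a$. Let $H_j$ be the monic Hermite polynomials evaluated at $u$, and let $\mathcal T=\partial_t+\frac12(v-a)\partial_x^2$. This operator annihilates $\partial_x^jK^0=\ell^{-j}H_jK^0$. Therefore

$$
\mathcal T(\sqrt\tau H_jK^0)=-\frac{j+1}{2\sqrt\tau}H_jK^0 .
$$

Direct differentiation gives

$$
\sqrt vK^0_x=\frac{H_1K^0}{\sqrt{\tau(1-\theta)}},\qquad
\sqrt vK^0_{xz}=\frac{K^0}{\sqrt{\tau(1-\theta)}}\left\{-\frac{\theta\omega'}{\omega}H_1+\frac{H_3}{2(1-\theta)}\right\}.
$$

Set $s_1=-\frac12\sqrt{\tau v}$, $s_2=\sqrt\tau\,b$ and

$$
B_1=\frac{H_1}{\sqrt{1-\theta}},\qquad B_2=\frac1{\sqrt{1-\theta}}\left\{-\frac{\theta\omega'}{\omega}H_1+\frac{H_3}{4(1-\theta)}\right\}.
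$$

Then

$$
\mathcal T\{(s_1B_1+s_2B_2)K^0\}=\tfrac v2K^0_x-\sqrt v\,bK^0_{xz}. \tag{3.2}
$$

Our predictive density is

$$
K=(1+\epsilon+\epsilon^2)K^0,\qquad \epsilon=B_1\tanh s_1+B_2\tanh s_2 .
$$

It satisfies $K\ge\frac34K^0$. For large $n$ it is twice continuously differentiable on $\{t<1\}$, including across $v=a$.

**ii Bounds for the drift**

By Itô's formula, $K$ evaluated along $(t,X_t,z_t,\zeta_t)$ has drift $\frac a2K_{yy}+e$, where

$$
e=\mathcal TK-\tfrac v2K_x+\sqrt v\,bK_{xz}+\sqrt v\,\tilde bK_{x\zeta}+\alpha^\top\nabla K+\tfrac12\operatorname{tr}(\Sigma\nabla^2K).
$$

Here $\nabla$ acts on $(z,\zeta)$, $d\langle\zeta,W\rangle=\tilde b\,dt$, and $b^2+\tilde b^2\le\operatorname{tr}\Sigma$.

Write $O_*(r)$ for a term bounded by $Cr(1+|u|)^d(1-\theta)^{-d}K^0$, where $d$ is absolute and does not depend on $n$. The operators $\tau\partial_t$, $\sqrt{v\tau}\,\partial_x$ and $\partial_z$ preserve the class of functions $\Pi K^0$ with $\Pi$ a polynomial in $u$ and $(1-\theta)^{-1/2}$.

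Put $s=\sqrt{\tau\Lambda}$, which dominates $|s_1|$, $|s_2|$ and $\sqrt\tau\cosh\zeta$. The functions $\tanh s_i$ and their first two derivatives in $(z,\zeta)$ are $O(\min(1,s))$. The functions $\tanh s_i-s_i$ and $\tanh s_i\tanh s_j$, and their images under $\tau\partial_t$, are $O(s^2)$. Consequently:

- $\mathcal TK$ equals the right side of (3.2) plus $O_*(s^2/\tau)$;
- $K_x-K_x^0$, $K_{xz}-K^0_{xz}$ and $K_{x\zeta}$ are $O_*(s/\sqrt{v\tau})$, and their coefficients in $e$ are at most $\sqrt{v\Lambda}$ in absolute value;
- $K$, $\nabla K$ and $\nabla^2K$ are $O_*(1)$.

The terms of order $\tau^{-1/2}$ cancel by (3.2), leaving $e=O_*(\Lambda)$. Taking $n\ge2d$, we obtain

$$
\int\frac{e^2}{K}\,dy\le C\Lambda^2\theta^2\mathbf 1_{\{\theta<1\}},\qquad
I(K|_{t=0})\le \frac{C}{v_0}\,\theta_0^2\mathbf 1_{\{\theta_0<1\}}. \tag{3.3}
$$

**iii Bounds for the Fisher information**

The local martingale part of $K$ has quadratic variation rate at most $C\Lambda/(v\tau^2)$, so it is a martingale on $[0,1)$. Hence $k_t=\mathrm EK$ has bounded mass and solves $\partial_tk=\frac a2k''+\mathrm Ee$. By Cauchy-Schwarz, $(\mathrm Ee)^2/k\le\mathrm E(e^2/K)$.

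As $t\to1$, $k_t$ converges weakly to $k^a=\mathrm E\{\omega(a/v_1)\delta_{X_1}\}$. Lemma 4.1, (3.3) and lower semicontinuity give

$$
I(k^a)\le C\frac{a^2}{v_0^3}\mathbf 1_{\{a<v_0\}}+C\,\mathrm E\int_0^1\Lambda_t^2\frac{a}{v_t^2}\mathbf 1_{\{a<v_t\}}\,dt .
$$

Since $q=\int_0^\infty k^a\,da/a$, formula (2.3) gives $I(q)\le\int_0^\infty I(k^a)\,da/a$. This is (3.1). □

**Corollary 3.1.** *Under (A1) or (A2), every admissible $q$ satisfies $I(q)\le C\{1+\mathcal H(q)\}$.*

PROOF. Let $Q$ be a martingale measure of finite entropy, with $\lambda$ as in (G1). We apply Theorem 3.1 under $Q$, where $b=\rho\varsigma(v)/v$.

Under (A1), $1/v$ is bounded and $\Lambda\le C(1+|\lambda|)$, which proves the claim.

Under (A2), $\zeta$ is a function of $z$ with bounded first and second derivatives. Hence $\Lambda\le C(1+v+\sqrt v|\lambda|)$ and $\Lambda^2/v\le C(1/v+v+|\lambda|^2)$. The positive process $1/v+\log v$ has $Q$-drift at most $C(1+|\lambda|^2)-c(v+1/v)$ for some $c>0$. Localization then gives $\mathrm E_Q\int(v+1/v)\,dt\le C\{1+\mathrm{KL}(Q\|P)\}$. □

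The argument for (A1) uses only that $\Lambda$ and $1/v$ are bounded under $P$. It therefore also covers multi-factor and path-dependent Brownian models with this property.

**Theorem 3.2.** *Assume (A2). There are constants $C$ and $C_\delta$, $0<\delta<1$, such that every admissible $q$ with $q>0$ a.e. and $(Aq)(1)\ge\delta$ satisfies*

$$
C^{-1}\{1+\mathcal E(q)\}\le1+\mathcal H(q)\le C_\delta\{1+\mathcal E(q)\}. \tag{3.4}
$$

*When these quantities are finite, the infimum (2.2) is attained by a unique measure. That measure is equivalent to $P$ if the continuous version of $w$ has no zero.*

PROOF. By Lemma 4.2, $|\{\int\gamma^2q\}^{1/2}-I(q)^{1/2}|\le C$, and the entropy inequality gives $\int|x|q\le C\{1+\mathrm{KL}(q\|p)\}$. The left inequality in (3.4) now follows from Corollary 3.1. For the right inequality it suffices to prove

$$
\mathcal H(q)\le C_\delta\,\mathcal J,\qquad \mathcal J\overset{\rm def}{=}1+I(q)+\int|x|q<\infty .
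$$

**i A change of clock**

We look for a process with $dS/S=\sqrt v\,dW$ and $dv=uv^2dt+\xi v^{3/2}dB$, where $u$ is a control. Use the clock $ds=v\,dt$ and the variable $R=v(1-t)$. With Brownian motions on the new clock,

$$
dX=-\tfrac12ds+dW,\qquad dR=(uR-1)\,ds+\xi R\,dB. \tag{3.5}
$$

Calendar time has disappeared. Maturity is the exit of $(X,R)$ from the half-plane $\mathbb H=\{R>0\}$, and the exit position must have density $q$.

First take $u=1/R+\xi^2/2$. Then $(X,\log R)$ is a linear image of a planar Brownian motion with constant drift. Stop that motion on leaving a disc centred at its starting point, whose radius is independent and has a smooth density with compact support in $(0,\infty)$. Take the radii so small that $|X|\le h\overset{\rm def}{=}\delta/8$ throughout.

Given the radius, the exit point has a von Mises law. The stopped pair $(X,R)$ therefore has a density $\nu\in C_c^\infty(\mathbb H)$, which does not depend on $q$. Put $\nu_0(x)=\int_0^\infty\nu\,dR$ and $\bar\nu(x,R)=\int_R^\infty\nu(x,r)\,dr$. Optional stopping gives $\int e^x\nu_0=1$. The expectation of $\int(1+u^2)\,ds$ over this first stage is at most $C_\delta$.

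**ii The occupation density**

Define

$$
G(x)=2\int(e^{x'-x}-1)_+(q-\nu_0)(x')\,dx' . \tag{3.6}
$$

By Lemma 4.3, $G>0$ and $DG=q-\nu_0$. On $\mathbb H$ put

$$
f=q*\varphi_R,\qquad U=Rf+R^3G,\qquad y=\frac UG,\qquad N=\frac{G}{1+y},\qquad \pi=-N_R . \tag{3.7}
$$

In the second stage we use the feedback control $u(x,R)$ defined by

$$
uR\pi=\rho\xi R\pi_x+\tfrac12\xi^2(R^2\pi)_R+\pi-DN-\bar\nu. \tag{3.8}
$$

Lemma 4.4 shows that $\pi>0$ and $\iint(1+u^2)\pi\le C_\delta\mathcal J$. Since $q\in H^1$, the control is locally Hölder continuous.

Let $\mathcal G$ be the generator of (3.5). Its adjoint is

$$
\mathcal G^*\pi=D\pi+\partial_R\{\rho\xi R\pi_x+\tfrac12\xi^2(R^2\pi)_R+\pi-uR\pi\}.
$$

By (3.8), $\mathcal G^*\pi=D\pi+\partial_R(DN+\bar\nu)=-\nu$.

Run (3.5) from the law $\nu$ until the time $T$ at which it leaves every compact subset of $\mathbb H$. We claim that

$$
\mathrm E\int_0^T\psi(X_s,R_s)\,ds\le\iint\psi\pi\qquad\text{for all }\psi\ge0. \tag{3.9}
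$$

Take $\psi\in C_c^\infty(\mathbb H)$ and a smooth, relatively compact domain $O$ containing the supports of $\psi$ and $\nu$. Let $\phi\ge0$ solve $\mathcal G\phi=-\psi$ in $O$ with $\phi=0$ on $\partial O$. Its outward conormal derivative is nonpositive, so Green's formula gives $\iint\psi\pi\ge\iint\phi\nu$. The last integral is the expected integral of $\psi$ up to the exit from $O$. Letting $O$ increase to $\mathbb H$ proves (3.9).

**iii The exit law**

By (3.9), $\mathrm E\int_0^T(1+u^2)\,ds\le C_\delta\mathcal J$. Along both stages define $v$ by $dv=v(u\,ds+\xi\,dB)$, and put $t(s)=\int_0^sdr/v_r$. Then $R=v(1-t)$. Both $X$ and $\log v$ have finite limits at $T$. As $(X,R)$ leaves every compact set, $R_T=0$, so $t(T)=1$ and $R_s/(T-s)\to1$.

For $0\le\psi\in C_c(\mathbb R)$ it follows that, almost surely,

$$
\varepsilon^{-1}\int_0^T\psi(X_s)\mathbf 1_{\{R_s<\varepsilon\}}\,ds\to\psi(X_T)\qquad(\varepsilon\to0).
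$$

Also $\int_0^\varepsilon\pi\,dR=G-N(\cdot,\varepsilon)\le U(\cdot,\varepsilon)$. Fatou's lemma and (3.9) give

$$
\mathrm E\psi(X_T)\le\lim_{\varepsilon\to0}\varepsilon^{-1}\int\psi\,U(\cdot,\varepsilon)=\int\psi q .
$$

Both laws have mass one, so $X_T$ has density $q$.

**iv Bounds for the entropy**

Return to calendar time. The price is a positive local martingale with $\mathrm ES_1=1$, hence a martingale. We have $\mathrm E\int_0^1(1+u^2)v\,dt\le C_\delta\mathcal J$. The drift of $1/v$ is $\xi^2-u\le\xi^2+u^2v+1/v$, so localization and Gronwall's lemma give $\mathrm E\int_0^1dt/v\le C_\delta\mathcal J$.

The pair $(S,v)$ solves (2.1) driven by a Brownian motion with an added drift $\lambda$, where $|\lambda|^2\le C(1/v+v+u^2v)$. Pathwise uniqueness for (2.1) and (G2) give $\mathcal H(q)\le C_\delta\mathcal J$.

**v The minimizer**

The constraint set in (2.2) is convex. It is closed in total variation because the law of $S_1$ is fixed. By Csiszár (1975, Theorems 2.1 and 2.2), there is a unique minimizer, and it dominates every member of finite entropy.

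It remains to show that the measure constructed above is equivalent to $P$ when $q$ has no zero. Given the radius, $\lambda$ is a nonanticipative functional of the path. Equivalence then follows if $\int u^2ds<\infty$ also holds $P$-almost surely (Liptser and Shiryaev, 2001, Theorem 7.7).

For a normal target $q^\circ$, formulas (3.7) and (3.8) show that $u^\circ$ and $\pi^\circ$ are bounded on bounded subsets of $\mathbb H$. The resulting measure $Q^\circ$ is thus equivalent to $P$. For a target without zeros, $\pi$ is bounded below on bounded sets, so $u$ is square integrable on them. Applying (3.9) to $Q^\circ$ shows that $\int u^2ds<\infty$ almost surely under $Q^\circ$, and hence under $P$. □

If the equity premium is positive, that is $\mathrm E_PS_1>1$, the additive constants in (3.4) can be dropped. Indeed, $p$ then lies outside the $L^1$-closed set of densities with $\int e^xq\le1$. Pinsker's inequality bounds $\mathrm{KL}(q\|p)$ away from zero on that set.

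The next result needs neither (A1) nor (A2).

**Theorem 3.3.** *Suppose that $\mu=0$ in (2.1) and that $S$ is a $P$-martingale. For every compact interval $J$ there are $\varepsilon,C>0$ with the following property. If $g\in H^1(\mathbb R)$ is supported in $J$, $\int g=\int e^xg=0$ and $\|g\|_\infty\le\varepsilon$, then*

$$
\mathcal H(p+g)\le C\int g'^2 .
$$

PROOF. Let $\mathcal L$ be the generator of $(X,v)$. By ellipticity and the strong maximum principle, the density $\pi_t(x,v)$ of this pair is smooth and positive for $t>0$.

Define $G$ by (3.6) with $g$ in place of $q-\nu_0$. It is supported in $J$, with $DG=g$, $\|G\|_{C^2}\le C\|g\|_\infty$ and $\|G\|_{H^3}\le C\|g'\|_2$.

Take a smooth $\chi$ with compact support in $(\frac12,1]\times\mathbb R$ that equals one on $\{1\}\times J$. Take $\omega_0,\omega_1\in C_c^\infty(V)$ with $\int\omega_0=\int v\omega_1=1$ and $\int v\omega_0=\int\omega_1=0$. Set

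$$
N=\chi\,(G*\varphi_{1-t}),\qquad \tilde\pi=\omega_0DN+\omega_1N_t,\qquad e=\partial_t\tilde\pi-\mathcal L^*\tilde\pi .
$$

For small $\varepsilon$ we have $|\tilde\pi|\le\pi/2$. Moreover, $\int e\,dv=\partial_tDN-DN_t=0$. Hence $e=-\partial_vj$ for a function $j$ supported in a fixed compact set. Plancherel's theorem gives $\int_0^1\|\partial_x^4(G*\varphi_r)\|_2^2\,dr\le\|G'''\|_2^2$, and so $\|j\|_2\le C\|g'\|_2$.

Add the drift $\alpha=j/(\pi+\tilde\pi)$ to $v$ by shifting the component of $B$ orthogonal to $W$. This drift is smooth and bounded up to any time $t_1<1$, so it defines a measure $Q$ up to that time.

For a test function $\psi$, let $\phi(t,\cdot)$ be the conditional $Q$-expectation of $\psi(X_{t_1},v_{t_1})$. It solves $\phi_t+\mathcal L\phi+\alpha\phi_v=0$. Itô's formula under $P$ and integration by parts give, respectively,

$$
\int\psi\pi_{t_1}=\mathrm E_Q\psi-\int_0^{t_1}\!\!\int\alpha\pi\phi_v,\qquad
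\int\psi\tilde\pi_{t_1}=\int_0^{t_1}\!\!\int(j-\alpha\tilde\pi)\phi_v .
$$

Adding these shows that the density under $Q$ is $\pi+\tilde\pi$. The entropy up to $t_1$ is therefore at most $C\|j\|_2^2$.

The likelihood ratios are thus uniformly integrable, and $Q$ extends to time one with the same bound. As $DN\to g$, the law of $X_1$ is $p+g$. Finally, $S$ is a positive local martingale with $\mathrm E_QS_1=1$. □

Under (A1), shifting $W$ alone by the bounded drift $-\mu(v)/\sqrt v$ gives a martingale measure $Q_0$ to which Theorem 3.3 applies. By (G1), $\mathrm{KL}(Q\|P)\le2\,\mathrm{KL}(Q\|Q_0)+C$. So one derivative is the exact gain in bounded models as well.

## 4 Auxiliary results

**Lemma 4.1.** *(a) Let $k_t\ge0$ have bounded mass and solve $\partial_tk=\frac a2k''+e$ weakly on $[0,t_1]$. Then*

$$
I(k_{t_1})\le I(k_0)+\frac1a\int_0^{t_1}\!\!\int\frac{e^2}{k}.
$$

*(b) If $q$ is a probability density and $f=q*\varphi_R$, then*

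$$
\int_0^\infty\!\!\int\left(\frac{f''^2}{f}+\frac{f'^4}{f^3}\right)dx\,dR\le C\,I(q).
$$

PROOF. Add $\varepsilon\varphi_{1+at}$ to $k$, and convolve $k$ and $e$ with $\varphi_\varepsilon$. This does not increase $\int e^2/k$, and it increases $I(k_0)$ by at most $\varepsilon$. Each ratio $k^{(i)}/k$ is now a conditional expectation of a Hermite polynomial in a normal variable, so it has all moments under $k$. Also $\int e'^2/k$ is bounded by $\varepsilon^{-1}$ times the original $\int e^2/k$. This justifies the following integrations by parts.

With $F=\sqrt k$ we have $\int F''F'^2/F=\frac13\int F'^4/F^2$, and therefore

$$
\frac d{dt}I(k)=-4\int\frac{F''}{F}\,\partial_tk=-4a\int F''^2-\frac{4a}3\int\frac{F'^4}{F^2}-4\int\frac{F''e}{F}.
$$

Completing the square and letting $\varepsilon\to0$ proves (a). For (b), take $e=0$ and $a=1$, and note that $f''/\sqrt f=2F''+2F'^2/F$ and $f'^4/f^3=16F'^4/F^2$. □

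**Lemma 4.2.** *Under (A2), $\log p$ is Lipschitz continuous, and $\mathrm E_Pe^{c|X_1|}<\infty$ for some $c>0$.*

PROOF. Put $R=v\{e^{\kappa\bar v(1-t)}-1\}/(\kappa\bar v)$. On the clock $ds=v\,dt$,

$$
d(X-\mu_0t)=(\mu_1-\tfrac12)\,ds+dW,\qquad dR=-(1+\kappa R)\,ds+\xi R\,dB .
$$

So $X_1-\mu_0$ is the exit position from $\mathbb H$ of an elliptic diffusion with smooth coefficients that do not depend on $x$. For a Borel set $E$, the probability $\phi(x,R)$ of exiting in $E$ is a nonnegative harmonic function of this diffusion. Harnack's inequality and interior gradient estimates give $|\phi_x(x,R_0)|\le L\phi(x,R_0)$, uniformly in $x$ and $E$. Thus $P(X_1+x\in E)\le e^{L|x|}P(X_1\in E)$ for all $x$ and $E$, which gives the first claim.

The process $v_t\exp(\kappa\int_0^tv\,dr-\kappa\bar vt)$ is a positive local martingale. Also $\mathrm E_P(1/v_1)<\infty$, because $1/v$ is a square-root process. By Cauchy-Schwarz, $\mathrm E_P\exp(\frac\kappa2\int_0^1v\,dt)<\infty$, and the second claim follows. □

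The next two lemmas use the assumptions and notation of the proof of Theorem 3.2.

**Lemma 4.3.** *The function (3.6) is positive, satisfies $DG=q-\nu_0$, and is at least $\delta$ on $[-h,h]$. Moreover,*

$$
\int\left(G+\frac{G'^2}{G}+\frac{q^2}{G}+\frac{G'^4}{G^3}\right)\le C_\delta\mathcal J .
$$

PROOF. We have $G(x)=2e^{-x}(Aq-A\nu_0)(e^x)$. For $|x|>h$ this is a positive multiple of an out-of-the-money call or put price under $q$. The function $Aq-A\nu_0$ is 1-Lipschitz and is at least $\delta-(e^h-1)$ at strike one. So for $|x|\le h$,

$$
G\ge2e^{-h}\{\delta-2(e^h-1)\}\ge\delta .
$$

Let $F$ and $F_0$ be the distribution functions of $q$ and $\nu_0$. Differentiation gives $H\overset{\rm def}{=}G+G'=2(F-F_0)$, and so $DG=q-\nu_0$. Since $G$ vanishes at $\pm\infty$, $\int G=\int H=-2\int x(q-\nu_0)\le C\mathcal J$.

Hardy's inequality in the variable $F$, applied to the score $q'/q$, bounds each of $\int q^3/F^2$ and $\int q^3/(1-F)^2$ by $4I(q)$. Hence $\int_{|x|>h}q^3/H^2\le2I(q)$.

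Put $G_\varepsilon=G+\varepsilon$ and $Y=\int H^4/G_\varepsilon^3<\infty$. Write $H^4=H^3G'+H^3G$, integrate the first term by parts, and use $H'\le2q$. Hölder's inequality gives

$$
Y\le3\int\frac{H^2q}{G_\varepsilon^2}+Y^{3/4}\Big(\int G\Big)^{1/4}
\le\frac{12}{\delta^2}+3Y^{2/3}\{2I(q)\}^{1/3}+Y^{3/4}\Big(\int G\Big)^{1/4}.
$$

So $Y\le C_\delta\mathcal J$, and letting $\varepsilon\to0$ bounds $\int H^4/G^3$. This bounds $\int G'^4/G^3$ and then $\int G'^2/G$. Finally,

$$
\int \frac{q^2}{G}\le\frac{\|q\|_\infty}{\delta}+\{2I(q)\}^{2/3}\Big(\int \frac{H^4}{G^3}\Big)^{1/3}. \qquad\square
$$

**Lemma 4.4.** *The functions (3.7) and (3.8) satisfy $\pi>0$ and $\iint(1+u^2)\pi\le C_\delta\mathcal J$.*

PROOF. Put $g=(Rf)_R=f+\frac R2f''$, where primes denote derivatives in $x$. This is the convolution of $q$ with the probability density $\frac12(1+x^2/R)\varphi_R$, so $g\ge f/2$. Hence

$$
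\pi=\frac{U_R}{(1+y)^2}>0,\qquad U_R=g+3R^2G\ge\frac U{2R},\qquad\int_0^\infty\pi\,dR=G .
$$

The middle inequality says that $y/R\le2y_R$. It gives

$$
R^2\pi\ge\frac{RGy}{2(1+y)^2},\qquad\int_0^\infty\frac{y\,dR}{R(1+y)^2}\le2. \tag{4.1}
$$

Write $y_1=Rf/G\le y$ and $\varrho=(1+R^3)^{-2}\ge(1+y)^{-2}$. Note that $y'=y_1(f'/f-G'/G)$.

With $\Delta=\pi-DN-\bar\nu$, equation (3.8) reads

$$
u\pi=\rho\xi\pi'+\xi^2\pi+\tfrac12\xi^2R\pi_R+\Delta/R .
$$

It suffices to bound the integrals of $\Delta^2/(R^2\pi)$, $\pi'^2/\pi$ and $R^2\pi_R^2/\pi$.

**i Bounds for $\Delta$**

Differentiating $N=G/(1+U/G)$ gives

$$
DN=\frac{(1+2y)DG-DU}{(1+y)^2}+\frac{Gy'^2}{(1+y)^3}.
$$

Therefore $\Delta=\Delta_1+\Delta_2-\Delta_3$, where

$$
\Delta_1=\frac{f-q+Rf''+Rf'/2+3R^2G}{(1+y)^2},\qquad \Delta_3=\frac{Gy'^2}{(1+y)^3},
$$

$$
\Delta_2=\frac{(R^3-2y)q+(1+2y-R^3)\nu_0}{(1+y)^2}-\bar\nu .
$$

For the first term,

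$$
\frac{\Delta_1^2}{R^2\pi}\le C\left\{\frac{(f-q)^2}{R^2f}+\frac{f''^2}f+\varrho\frac{f'^2}f+\varrho G\right\}.
$$

Lemmas 4.1(b) and 4.3 control the last three summands. For the remaining one, put $\psi(R)=|f''|/\sqrt f$ at fixed $x$. We have $f-q=\frac12\int_0^R(q*\varphi_r)''dr$, and $q*\varphi_{rR}\le r^{-1/2}f$ for $r\le1$. Hence

$$
\frac{|f-q|}{R\sqrt f}\le\frac12\int_0^1r^{-1/4}\psi(rR)\,dr .
$$

By Minkowski's inequality, the right side has $L^2(dR)$ norm at most $2\|\psi\|_2$. Lemma 4.1(b) applies again.

For the second term we claim that

$$
|\Delta_2|\le C_\delta\frac{y}{(1+y)^2}\,(q+\mathbf 1_{[-h,h]}).
$$

The part containing $q$ satisfies this because $R^3\le y$. The rest vanishes for $|x|>h$. Let $\nu$ be supported in $R_1\le R\le R_2$, with $R_1>0$. For $|x|\le h$ we have $R^3\le y\le R^3+\sqrt R/\delta$, which settles the range $R\ge R_1$. For $R<R_1$ we have $\bar\nu=\nu_0$, so the rest equals $-\nu_0(y^2+R^3)/(1+y)^2$ with $y$ bounded. This proves the claim. By (4.1),

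$$
\iint\frac{\Delta_2^2}{R^2\pi}\le C_\delta\Big(1+\int \frac{q^2}G\Big).
$$

For the third term, (4.1) gives

$$
\frac{\Delta_3^2}{R^2\pi}\le\frac{2Gy'^4}{Ry(1+y)^4}\le16\frac{f'^4}{f^3}+16\frac{G'^4}{G^3}\,\frac{y}{R(1+y)^2}.
$$

Its integral is bounded by (4.1) and Lemmas 4.1(b) and 4.3.

**ii Bounds for the derivatives of $\pi$**

We have $\pi y_1/(1+y)\le\varrho(g+3f)\le7\varrho g$ and $Ry_R=y_1g/f+3R^3$. Differentiating $\log\pi=\log U_R-2\log(1+y)$ therefore gives

$$
\frac{\pi'^2}{\pi}\le C\left\{\varrho\frac{g'^2}g+\varrho R^2\frac{G'^2}G+\varrho g\frac{f'^2}{f^2}+\pi\frac{G'^2}{G^2}\right\},
$$

$$
\frac{R^2\pi_R^2}\pi\le C\left\{\varrho\frac{R^2g_R^2}f+\varrho R^2G+\varrho\frac{g^3}{f^2}+\pi\right\}.
$$

Here $I(f)\le I(q)$, $I(g)\le I(q)$, and

$$
g\,f'^2/f^2\le f'^2/f+R(f''^2/f+f'^4/f^3).
$$

The ratios $g/f$ and $Rg_R/f$ are conditional expectations of fixed polynomials in a standard normal variable. By Jensen's inequality, $\int g^3/f^2\,dx$ and $\int R^2g_R^2/f\,dx$ are bounded uniformly in $R$. Since $(1+R^2)\varrho$ is integrable and $R\varrho\le1$, Lemmas 4.1(b) and 4.3 complete the proof. □

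### 4.1 KL-divergence of log-normals and other examples

Assume (A2), and let $q$ be the $\mathrm N(-s^2/2,s^2)$ density, which corresponds to a flat smile at volatility $s$. As $s\to0$, Lemma 4.2 gives $\mathrm{KL}(q\|p)=\log(1/s)+O(1)$, while Corollary 3.1 gives $\mathcal H(q)\ge cs^{-2}$. The static divergence thus understates the cost exponentially. As $s\to\infty$, both quantities are of order $s^2$.

A kernel with a jump has $\mathcal H(q)=\infty$ under (A1) or (A2), however small the jump. In contrast, let $w_0$ be any positive $C^1$ function on a compact interval. A small multiple of $w_0p$ extends to a positive admissible density with Gaussian tails and finite Fisher information. By Theorem 3.2, in the 3/2 model an equivalent martingale measure of finite entropy reproduces the shape of $w_0$, whatever its number of humps.

## 5 Estimation from option prices

As in Belomestny et al. (2014), we observe

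$$
Y_i=(Aq)(Z_i)+\sigma\varepsilon_i,\qquad i=1,\dots,m,
$$

with independent standard normal errors and fixed $\sigma>0$. We take the strikes equally spaced on $[k_1,k_2]\subset(0,\infty)$, and put $J=[\log k_1,\log k_2]$. Let $\|\cdot\|_m$ be the empirical $L^2$ norm. Let $\hat q$ be a measurable admissible density that minimizes

$$
\|Y-Aq\|_m^2+\lambda\mathcal H(q),\qquad\lambda=m^{-6/7},
$$

up to an error $\lambda$.

**Theorem 5.1.** *Assume (A1) or (A2), with $P$ known, and let $M>\inf\mathcal H$. As $m\to\infty$,*

$$
\inf_{\hat w}\ \sup_{\mathcal H(q)\le M}\mathrm E\|\hat w-w\|_{L^2(J)}^2\asymp m^{-2/7},
$$

*and $\hat w=\hat q/p$ attains this rate. Over the admissible densities with $\mathrm{KL}(q\|p)\le M$, the minimax risk is bounded away from zero uniformly in $m$.*

PROOF. The density $p$ is continuous and positive. This is Lemma 4.2 under (A2), and it follows by conditioning on $B$ under (A1). Given Corollary 3.1, the arguments below are the usual ones (van de Geer, 2000; Tsybakov, 2009). Put $h=m^{-1/7}$.

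**i Upper bound**

For functions on $[k_1,k_2]$ let $\|\Psi\|_*^2=\|\Psi\|_m^2+h^6\|\Psi'''\|_2^2$. Comparing $\Psi$ with a quadratic polynomial on blocks of length about $h$ gives, for large $m$,

$$
h\|\Psi\|_\infty^2+h^4\|\Psi''\|_2^2\le C\|\Psi\|_*^2. \tag{5.1}
$$

The variable $\Xi=h^{-3}\sup_{\|\Psi\|_*\le1}m^{-1}\sum_i\sigma\varepsilon_i\Psi(Z_i)$ is the norm of a centred Gaussian vector in a Hilbert space. By (5.1), $\mathrm E\Xi^2\le C/(mh^7)=C$, so all its moments are bounded.

Take $\Psi=A\hat q-Aq$, $d=h^{-3}\|\Psi\|_m$ and $\hat{\mathcal H}=\mathcal H(\hat q)$. Since $(Aq)''(k)=q(\log k)/k$, Corollary 3.1 and (2.4) give $\|\Psi'''\|_2\le C(1+\hat{\mathcal H})^{3/4}$. The minimizing property yields

$$
d^2+\hat{\mathcal H}\le2\,\Xi\,\{d+C(1+\hat{\mathcal H})^{3/4}\}+M+1 .
$$

Thus $d^2+\hat{\mathcal H}\le C(1+\Xi^4)$. By (5.1),

$$
\|\hat w-w\|^2_{L^2(J)}\le C\|\Psi''\|_2^2\le Ch^2(1+\Xi^6).
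$$

**ii Lower bounds**

Let $q_0$ be an admissible normal density under (A2), and the density of $X_1$ under $Q_0$ under (A1). Fix a nonzero $\psi\in C_c^\infty(0,1)$. For signs $\omega_j=\pm1$ put

$$
\Psi(k)=\varepsilon h^3\sum_j\omega_j\,\psi\Big(\frac{k-k_1}h-j\Big),\qquad g(x)=e^x\Psi''(e^x),
$$

where the sum runs over the blocks contained in $[k_1,k_2]$. Then $Ag=\Psi$, $\int g=\int e^xg=0$ and $\|g\|_{H^1}\le C\varepsilon$. For small $\varepsilon$, Theorem 3.2 or Theorem 3.3 bounds $\mathcal H(q_0+g)$ uniformly.

Choose $q_*$ with $\mathcal H(q_*)<M$. By convexity, $(1-r)q_*+r(q_0+g)$ lies in the entropy ball for a small fixed $r>0$. Changing one sign changes $w$ by a squared $L^2(J)$ distance of order $h^3$. The Kullback-Leibler divergence between the corresponding data laws is $O(mh^7)=O(1)$. Assouad's lemma gives a risk of at least $ch^2$.

For the static ball, replace $h^3$ by $h^2$, take all signs equal, and let $h\to0$ with $m$ fixed. For small fixed $\varepsilon$ and $r$, both densities $(1-r)q_*+r(q_0\pm g)$ lie in the ball. Their kernels stay a fixed distance apart, while their call prices merge uniformly. □

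The upper bound holds with the same proof if $I(q)$ replaces $\mathcal H(q)$ as the penalty. In that form the estimator of $q$ requires no knowledge of $P$.

## 6 Conclusions

In bounded and 3/2 stochastic volatility models, limiting the entropy of the martingale measure is already a smoothness assumption on the PK. It makes implied risk aversion well defined and fixes the optimal rate of estimation. In the 3/2 model the entropy cost of a positive kernel is, up to constants, its static divergence plus its mean squared risk aversion. Finite entropy there does not exclude any smooth non-monotone shape.

The results concern one maturity and continuous prices, and the constants are not optimized. The global equivalence is proved only for the 3/2 model. For models such as Heston's square-root model we have only the inequality (3.1) and the local Theorem 3.3, under their stated conditions. We do not claim that an entropy bound alone gives a derivative in those models.

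## References

Aït-Sahalia, Y. and Lo, A. W. (2000). Nonparametric risk management and implied risk aversion. *Journal of Econometrics* 94, 9-51.

Beare, B. K. and Schmidt, L. D. W. (2016). An empirical test of pricing kernel monotonicity. *Journal of Applied Econometrics* 31, 338-356.

Belomestny, D., Ma, S. and Härdle, W. K. (2014). Pricing kernel modeling. Manuscript, December 29, 2014.

Carmona, R. and Xu, L. (1997). Calibrating arbitrage-free stochastic volatility models by relative entropy method. Technical report, Princeton University.

Carr, P. and Sun, J. (2007). A new approach for option pricing under stochastic volatility. *Review of Derivatives Research* 10, 87-150.

Cho, M. J. and Stockbridge, R. H. (2002). Linear programming formulation for optimal stopping problems. *SIAM Journal on Control and Optimization* 40, 1965-1982.

Christoffersen, P., Heston, S. and Jacobs, K. (2013). Capturing option anomalies with a variance-dependent pricing kernel. *Review of Financial Studies* 26, 1963-2006.

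Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 146-158.

Debussche, A. and Romito, M. (2014). Existence of densities for the 3D Navier-Stokes equations driven by Gaussian noise. *Probability Theory and Related Fields* 158, 575-596.

Föllmer, H. (1986). Time reversal on Wiener space. *Lecture Notes in Mathematics* 1158, 119-129. Springer, Berlin.

Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 343-360.

Golubev, Y., Härdle, W. and Timofeev, R. (2014). Testing monotonicity of pricing kernels. *AStA Advances in Statistical Analysis* 98, 305-326.

Henry-Labordère, P. (2019). From (martingale) Schrödinger bridges to a new class of stochastic volatility models. arXiv:1904.04554.

Heston, S. L. (1997). A simple new formula for options with stochastic volatility. Technical report, Washington University in St. Louis.

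Jackwerth, J. C. (2000). Recovering risk aversion from option prices and realized returns. *Review of Financial Studies* 13, 433-451.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49, 885-899.

Léonard, C. (2012). Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 429-465. Springer, Berlin.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, second edition. Springer, Berlin.

McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Archive for Rational Mechanics and Analysis* 21, 343-367.

Nutz, M., Wiesel, J. and Zhao, L. (2023). Martingale Schrödinger bridges and optimal semistatic portfolios. *Finance and Stochastics* 27, 233-254.

Romito, M. (2018). A simple method for the existence of a density for stochastic evolutions with rough coefficients. *Electronic Journal of Probability* 23. arXiv:1707.05042.

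Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press, Cambridge.
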